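# A Tight Query Lower Bound for Efficient Deterministic Inference of Short Linear Monadic Logic Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Sakakibara [17] showed that linear monadic logic programs can be inferred by extending Angluin's method [1] to tree automata. His algorithm is polynomial in the size $m$ of the counter-examples and in the number $n$ of states of the minimum automaton for the target predicate $P$. Two improvements suggest themselves. First, $n$ can be exponential in the size $s$ of the program, so one may hope for a cost governed by $s$. Second, the algorithm observes only $P$, whereas Shapiro's Model Inference System (MIS) [18] also has an oracle for the auxiliary predicates, or *theoretical terms*.

We prove, without any complexity assumption, that neither short programs nor that oracle help in the worst case. Fix an alphabet with a constant and with maximum rank $k\ge2$. Consider any deterministic algorithm that runs in time polynomial in $s,n,m$ and whose conjectures can be tested on a tree in polynomial time. There are programs of size $O(\log n)$ on which it can be forced to use $q$ membership queries and $e$ counter-examples, where
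$$q+ne=\Omega(n^{k+1}).$$
This holds **even if the algorithm is given the text of the target program and may query every ground atom of every predicate**. The programs, and the constant in their size, depend on the algorithm. A standard variant of Sakakibara's algorithm matches the bound while observing only $P$.

We also show that testability is essential. If the cost of testing conjectures is not charged, these programs can be inferred in time polynomial in $s$ and $m$, from $O(s\log s)$ counter-examples and no membership queries. All the conjectures are linear monadic programs.

Query lower bounds are known for word automata [5, 10] and multiplicity tree automata [13]. They rest on the learner's lack of information. They cannot give our bound, since the halving method [11] identifies a program of size $O(\log n)$ from $O(\log n\log\log n)$ counter-examples. The hardness results for nondeterministic automata [3] and recursive logic programs [7] are conditional.

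The closest work is that of Klivans, Kothari and Oliveira [9], who compute a hard target by simulating a deterministic learner. Rajgopal and Santhanam [15] build on it to obtain unconditional lower bounds for classes defined by exponential time. There the learner queries only the target function. In a logic program the simulation itself lies in the least model, where our learner can inspect it. Our main step is a fixed-point theorem that overcomes this. It combines Kleene's self-reference with the idea, familiar from oracle constructions [4], of using strings that have not yet been queried.

## 2. Linear monadic logic program and inference algorithm

Throughout, $\Gamma$ is a fixed ranked alphabet of maximum rank $k\ge2$. It contains a constant $a$ and a symbol $f$ of rank $k$. Tree automata are deterministic, complete and frontier-to-root. The size $|t|$ of a tree is its number of nodes.

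**Definition** ([12, 17]) A definite program is *linear monadic* if its predicates are unary and each argument of an atom is a variable or a term $g(x_1,\dots,x_r)$ with distinct variables. "Program" always means such a program over $\Gamma$. The *size* $s$ of a program $L$ counts the occurrences of predicate, function and variable symbols. Its least model is $\cap M(L)$, and $D(L)=\{t:P(t)\in\cap M(L)\}$. We write $n$ for the number of states of the minimum automaton for $D(L)$.

**Definition** An *inference algorithm* is a deterministic machine that never halts, asks membership queries about atoms $P(t)$, and announces conjectures. Queries may be written with shared subtrees. After a conjecture it waits, and it resumes if it receives a *counter-example*: a misclassified tree with its correct label. An *informed* algorithm also receives the text of $L$ and may query ground atoms of any predicate.

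A *run* is a finite initial part of such an interaction in which all answers are correct. We write $q$ for its number of queries, $e$ for its number of counter-examples, and $m$ for their maximum size. An algorithm is *efficient* if:

- (a) for some constant $d$, every run takes at most $2^{o(s)}(n+m)^d$ steps;
- (b) its conjectures are strings for which acceptance of a tree is decidable in time polynomial in the sizes of the string and the tree.

Condition (a) includes all polynomials in $s,n,m$. Sakakibara's algorithm is efficient when its trees are stored with sharing. His example oracle EX may begin with any sequence of counter-examples, so a lower bound on runs applies to his protocol.

We next express circuits by clause bodies. For trees, let $\langle t,t'\rangle=f(t,t',a,\dots,a)$. Code binary words by
$$[\varepsilon]=a,\qquad [0w]=\langle a,[w]\rangle,\qquad [1w]=\langle\langle a,a\rangle,[w]\rangle .$$
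In a clause, $\langle x,y\rangle$ stands for $f(x,y,v_3,\dots,v_k)$, with new variables $v_j$ at each occurrence. We use the following clauses, for $\alpha,\beta\in\{0,1\}$ and for $i$ up to the greatest word length needed:
$$V_0(a)\leftarrow,\qquad V_1(\langle x,y\rangle)\leftarrow,$$
$$B_{1,\beta}(\langle x,y\rangle)\leftarrow V_\beta(x),\qquad B_{i+1,\beta}(\langle x,y\rangle)\leftarrow B_{i,\beta}(y),$$
$$G(y)\leftarrow B_{1,\alpha}(y),B_{2,\beta}(y),B_{3,1-\alpha\beta}(y).$$

A *reader* is a family $X$ of predicates $X_{i,\beta}$. A tree $t$ *spells* $w$ under $X$ if $X_{i,w_i}(t)$ holds for all $i\le|w|$. The default reader is $B$. No tree satisfies both $B_{i,0}$ and $B_{i,1}$, so under $B$ a tree spells at most one word of each length. The tree $[w]$ spells $w$. For each reader we add
$$X^*_i(\langle x,z\rangle)\leftarrow X_{i,\beta}(x),V_\beta(z).$$

**Proposition 1** Let $C$ be a Boolean circuit of fan-in two with $|C|$ inputs and gates. Suppose its inputs form $r$ words of fixed lengths, each assigned a reader. One can construct in polynomial time a clause body $\Phi_C(x_1,\dots,x_r)$ of size $O(|C|)$, with further variables, which has the following property. It is satisfiable with $x_j=t_j$ iff the $t_j$ spell words $w_j$ of these lengths with $C(w_1,\dots,w_r)=1$.

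*Proof.* We may assume that all gates are NAND gates. Take a variable $z_\gamma$ for each input or gate $\gamma$. If $\gamma$ is bit $i$ of word $j$, whose reader is $X$, include $X_i^*(\langle x_j,z_\gamma\rangle)$. If $\gamma$ is a gate with predecessors $\gamma',\gamma''$, take a new variable $y$ and include
$$G(y),\ B_1^*(\langle y,z_{\gamma'}\rangle),\ B_2^*(\langle y,z_{\gamma''}\rangle),\ B_3^*(\langle y,z_\gamma\rangle).$$
Finally include $V_1(z_\gamma)$ for the output $\gamma$.

In a satisfying assignment each $z_\gamma$ satisfies exactly one $V_\beta$, and these values form an accepting evaluation of $C$ on words spelled by the $t_j$. Conversely, an accepting evaluation is realized by taking each $z_\gamma$ in $\{a,\langle a,a\rangle\}$ and each $y$ to be the code of the three bits at its gate. ∎

Call a clause *local* if the argument of every body atom is a variable occurring in the head. The clauses defining $V,B,G$ and $X^*$ are local. For a program of local clauses, a ground atom can be decided in polynomial time by working from the leaves upward, even with shared subtrees.

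## 3. Fixed-point program for an observer

Let $\ell\ge2$. For $u=u_1\cdots u_k$ with $u_j\in\{0,1\}^\ell$, and for $v\in\{0,1\}^\ell$, define the *cell* $c(u)$ and the *test tree* $t(u,v)$ by
$$c(u)=f([u_1],\dots,[u_k]),\qquad t(u,v)=\langle c(u),[v]\rangle .$$
Test trees have size $O(\ell)$.

Let *pad* stand for $V_0(v_3),\dots,V_0(v_k)$, where the $v_j$ are the suppressed variables of the head. Add the local clauses
$$\mathit{Dig}(a)\leftarrow,\qquad \mathit{Dig}(\langle x,y\rangle)\leftarrow V_0(x),V_0(y),\mathit{pad},$$
$$W_0(a)\leftarrow,\qquad W_{i+1}(\langle x,y\rangle)\leftarrow \mathit{Dig}(x),W_i(y),\mathit{pad}\qquad(0\le i<\ell),$$
$$\mathit{Cell}(f(x_1,\dots,x_k))\leftarrow W_\ell(x_1),\dots,W_\ell(x_k),$$
$$K_{(j-1)\ell+i,\beta}(f(x_1,\dots,x_k))\leftarrow B_{i,\beta}(x_j)\qquad(1\le i\le\ell,\ 1\le j\le k).$$
Then $W_i$ holds exactly of the codes of words of length $i$, and $\mathit{Cell}$ holds exactly of the cells. The only word of length $k\ell$ that $c(u)$ spells under $K$ is $u$.

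**Definition** An *observer* is a deterministic oracle Turing machine whose input is $1^\ell$ and the text of a program. It may query ground atoms whose predicate is not $P$. Whatever the answers, it halts in time polynomial in $2^\ell$ and the length of the text, and outputs a set $Z\subseteq\{0,1\}^{k\ell}\times\{0,1\}^\ell$.

**Theorem 2** For every observer $\mathcal O$ and all sufficiently large $\ell$, there is a program $L$ of size $O(\ell)$ with the following property. If $\mathcal O$ is run on $(1^\ell,L)$ and its queries are answered according to $\cap M(L)$, then its output $Z$ satisfies
$$D(L)=\{t(u,v):(u,v)\in Z\}.$$
The constant in the size depends on $\mathcal O$.

*Proof.* The program will record the computation of a machine that simulates $\mathcal O$. The machine answers a query about its past by looking it up. It answers a query about its future with 0, and then behaves so that this answer is true.

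*Step 1: history machines.* A *history machine* is a finite list of instructions acting on finitely many $b$-bit registers. The list does not depend on $b$. The registers include an instruction counter and three registers called *time*, *label* and *out*. Every step increases *time* by one. An instruction may:

- assign to a register a constant, the value of a register, or the sum or difference of two registers modulo $2^b$;
- jump if one register is at most another;
- *recall*, that is, assign to a register the value that a specified register had at time $i$, where $i\le\mathit{time}$ is read from a register;
- halt.

No instruction assigns directly to *time* or to the instruction counter. A *record* is the concatenation of all the registers.

Let the number $h$ code a history machine, and let $b>(k+1)\ell$. Start the machine with $h,\ell,b$ in three input registers and 0 in the others. Suppose that it halts in fewer than $2^b$ steps and never recalls a future time. Its computation is then a sequence of records $\rho_0,\dots,\rho_T$, where $\rho_i$ has time field $i$.

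*Step 2: the program of a machine.* Define three conditions.

- $\mathrm{init}(\rho)$ says that $\rho$ is the initial record.
- $\mathrm{step}(\rho,\sigma,\rho')$ says that $\rho$ is not halting and that executing its instruction gives $\rho'$. For a recall, $\sigma$ must have the requested time field, and the recalled value is taken from $\sigma$.
- $\mathrm{emit}(u,v,\rho)$ says that the *out* field of $\rho$ is the number with binary notation $1uv$.

For a fixed machine, each condition involves a bounded number of additions, subtractions, comparisons and selections on $b$-bit words. Hence each has a circuit of size $O(b)$. Let $L(h,\ell,b)$ consist of the local clauses above and
$$\mathit{Log}(y)\leftarrow\Phi_{\rm init}(y),$$
$$\mathit{Log}(y')\leftarrow \mathit{Log}(y),\mathit{Log}(y''),\Phi_{\rm step}(y,y'',y'),$$
$$P(\langle x,x'\rangle)\leftarrow \mathit{Cell}(x),W_\ell(x'),\mathit{pad},\mathit{Log}(y),\Phi_{\rm emit}(x,x',y).$$
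In the last clause $x$ has the reader $K$. A single algorithm computes this text from $(h,\ell,b)$ without running the machine. For fixed $h$ it takes time polynomial in $b$, and the program has size $O(b)$.

Under the supposition of Step 1,
$$\mathit{Log}(t)\text{ holds}\iff t\text{ spells one of }\rho_0,\dots,\rho_T.\tag{1}$$
The direction from right to left follows by induction on time, since a recalled record is never later than the current one. The converse follows by induction on derivations: if $\mathrm{step}(\rho_i,\rho_j,\rho')$ holds, then $\rho'=\rho_{i+1}$, because the time field identifies the recalled record. Consequently
$$D(L(h,\ell,b))=\{t(u,v):\mathit{out}\text{ has the value }1uv\text{ at some time}\}.\tag{2}$$

*Step 3: memory.* A history machine can simulate an addressable memory. A register *last*, initially 0, points to the latest write. To write, the machine puts the address, the value and *last* into three dedicated registers, and then executes $\mathit{last}:=\mathit{time}$. To read, it follows this chain by recalls until it finds the address or reaches 0.

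Reads add nothing to the chain, so $N$ memory operations cost $O(N^2)$ steps. Thus a history machine can simulate a Turing machine with polynomial overhead, without touching *label* or *out*. Conversion between a register and its $b$ binary digits takes a number of operations polynomial in $b$.

*Step 4: the machine $H$.* The machine $H$ computes the text of $L(h,\ell,b)$ from its input registers and simulates $\mathcal O$ on $1^\ell$ and this text. It keeps a list $\Lambda$ of numbers, initially empty.

A query whose predicate is not $\mathit{Log}$ is answered by evaluating the local clauses. A query $\mathit{Log}(t)$ is answered 0 if $t$ spells no word of the length of a record. Otherwise let $\rho$ be the word spelled, and let $i$ be its time field. Then $H$ does the following.

- (i) It adds the label field of $\rho$ to $\Lambda$. It finds the least number outside $\Lambda$ and copies it into *label* by a single instruction.
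- (ii) It stores the current time in a register *now*.
- (iii) If $i>\mathit{now}$, it answers 0. Otherwise it recalls all the registers of time $i$, and answers 1 iff they form $\rho$.

When $\mathcal O$ outputs $Z$, the machine copies the numbers $1uv$ for $(u,v)\in Z$ into *out*, each by a single instruction, and halts. No other instruction changes *label* or *out*.

The instruction list of $H$ does not depend on $h$, $\ell$ or $b$. We may therefore fix $h$ to be the code of $H$ itself. There is a constant $c$, independent of $b$ and $\ell$, such that the number of steps, the addresses used and $|\Lambda|$ are all at most $(2^\ell+b)^c$, provided that nothing overflows. Take $b=c'\ell$ for an integer $c'>\max(c,k+1)$. For large $\ell$ we have $(2^\ell+b)^c<2^b$, and $h$ and the constants of $H$ fit in a register. So no overflow occurs, a free label always exists, and the supposition of Step 1 holds. The program $L=L(h,\ell,b)$ has size $O(\ell)$.

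*Step 5: all answers are true.* The predicates other than $\mathit{Log}$ and $P$ are defined by the local clauses alone, so the answers about them are true. By (1), so is the answer for a tree that spells no word of record length.

Now let $t$ spell $\rho$ with time field $i$. By (1), $\mathit{Log}(t)$ holds iff $i\le T$ and $\rho=\rho_i$. If $i\le\mathit{now}$, the machine tests exactly this.

Suppose that $i>\mathit{now}$. Every record later than *now* carries a label chosen in this or a later execution of (i). The list $\Lambda$ only grows and already contains the label of $\rho$. Hence no such record equals $\rho$, and the answer 0 is true.

Thus $H$ simulates $\mathcal O$ with the oracle $\cap M(L)$, and (2) gives the theorem. ∎

## 4. Lower bound for inference of linear monadic logic program

**Theorem 3** Let $A$ be an efficient inference algorithm, possibly informed. For all sufficiently large $\ell$, there are a program of size $O(\ell)$ with $2^\ell\le n\le2^{\ell+2}$, and a run of $A$ on it with $m=O(\ell)$, such that
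$$q+ne\ \ge\ \tfrac12\,(n/4)^{k+1}.$$
The constant in the program size depends on $A$.

*Proof.* Let $d$ be the constant in condition (a). We turn a candidate-elimination adversary, of the kind used for word automata [5, 10], into an observer.

**Input:** $1^\ell$, the text of a program $L$, and an oracle for the predicates other than $P$.

**Output:** A set $Z$ of pairs $(u,v)$.

**Procedure:**

```
Cand(u) := {0,1}^ℓ for every u of length kℓ;
Cand(w0...0) := {w} for every w of length ℓ;
simulate A on L, stopping as soon as every Cand(u) is a
singleton or A has made 2^((d+1)ℓ) steps:
    on a query whose predicate is not P:
        pass it to the oracle;
    on a query P(t) where t is not a test tree:
        answer 0;
    on a query P(t(u,v)):
        if Cand(u) = {v} then answer 1
        else answer 0 and delete v from Cand(u);
    on a conjecture:
        take the first u with |Cand(u)| > 1, and v := min Cand(u);
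        if the conjecture accepts t(u,v)
        then delete v from Cand(u) and return t(u,v) as negative
        else Cand(u) := {v} and return t(u,v) as positive;
output Z := {(u, min Cand(u)) : u of length kℓ}.
```

**(Correctness)** By the step limit and condition (b), this is an observer. Let $L$ be the program given by Theorem 2, and let $\tau$ be the function whose graph is the resulting output $Z$. Then $D(L)=\{t(u,\tau(u)):u\in\{0,1\}^{k\ell}\}$.

The candidate sets only shrink and never become empty. Hence every answer about $P$ and every counter-example agrees with $D(L)$. The other answers come from $\cap M(L)$. The simulation is therefore a run of $A$ on $L$, with $m=O(\ell)$.

**(Number of states)** Since $\ell\ge2$, the codes $[w]$, the cells and the test trees are three disjoint kinds of tree, as their first subtrees show. An automaton for $D(L)$ needs only:

- one state for each $[w]$ with $|w|\le\ell$;
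- one state for each $v$, shared by the cells $c(u)$ with $\tau(u)=v$;
- one accepting state and one dead state.

So $n\le3\cdot2^\ell+1\le2^{\ell+2}$. For words $w,w'$ of length $\ell$, the tree
$$\langle f([w'],[0^\ell],\dots,[0^\ell]),[w]\rangle$$
is accepted iff $w'=w$. The trees $[w]$ thus reach distinct states, and $n\ge2^\ell$.

**(Query complexity)** Since $s=O(\ell)$, condition (a) bounds the length of this run by
$$2^{o(\ell)}\bigl(2^{\ell+2}+O(\ell)\bigr)^d<2^{(d+1)\ell}$$
for large $\ell$. So the step limit is not reached, and every candidate set becomes a singleton.

The sum $\sum_u(|\mathrm{Cand}(u)|-1)$ therefore falls to 0. Its initial value is
$$(2^{k\ell}-2^\ell)(2^\ell-1)\ \ge\ \tfrac12\,2^{(k+1)\ell}\ \ge\ \tfrac12\,(n/4)^{k+1}.$$
A query lowers it by at most 1, and a counter-example by at most $2^\ell-1<n$. ∎

**(Tightness)** Sakakibara's algorithm receives at most $n$ counter-examples. Its set $S$ of trees has at most $n(m+1)$ members, and its matrix has at most $n$ columns. Thus $q+ne=O((m+1)^kn^{k+1})$, which is within a factor $O(\log^k n)$ of the lower bound when $m=O(\log n)$.

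The treatment of counter-examples due to Rivest and Schapire [16] removes this factor. We recall the argument. Keep $S$ subtree-closed with pairwise distinct rows, and enlarge it only to close the matrix. In a counter-example, repeatedly replace a minimal subtree outside $S$ by the member of $S$ with the same row. This preserves the verdict of the conjecture. After at most $m$ replacements the tree lies in $S$, where the conjecture is correct.

Some replacement therefore changes the membership answer. Adding its context as a column forces $S$ to grow. Hence $e\le n$, the matrix has $O(n^k)$ rows and at most $n$ columns, and $q=O(n^{k+1}+nm)$. For $m=O(\log n)$ this matches Theorem 3 up to a factor depending only on $\Gamma$.

## 5. Inference algorithm without membership queries

We now drop condition (b). We need translations in both directions between programs and exponentially large automata. The first is the known normalization of such clauses (see [8, 12, 14]), and we include a proof for completeness.

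**Proposition 4** From a program $L$ of size $s$, an automaton for $D(L)$ with at most $2^s$ states can be computed in time $2^{O(s^2)}$.

*Proof.* A *rule* is a clause $Q(g(x_1,\dots,x_r))\leftarrow S_1(x_1),\dots,S_r(x_r)$, where each $S_j$ is a set of predicates of $L$, read as a conjunction. A set $R$ of rules defines an automaton whose state $\delta_R(t)$ is the set of predicates that $R$ derives for $t$. Start with $R=\emptyset$ and keep every rule true in $\cap M(L)$. If the least model of $R$ satisfies $L$, it equals $\cap M(L)$, and we are done.

Otherwise some clause of $L$ fails there under an assignment $x\mapsto t_x$. Failure depends only on the states $\delta_R(t_x)$, so it can be found by searching the reachable states. Let $Q(g(t_1,\dots,t_r))$ be the false instance of the head. Add the rule for $Q$ and $g$ with $S_j=\delta_R(t_j)$. This rule is new.

To see that it is true, take trees $t'_j$ satisfying $S_j$ in $\cap M(L)$. By linearity, we can change the assignment on the head variables so that the head becomes $Q(g(t'_1,\dots,t'_r))$. Since the old rules are true, the tree assigned to each variable $x$ still satisfies $\delta_R(t_x)$ in $\cap M(L)$, and all body atoms hold there. Hence so does the head.

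There are $2^{O(s)}$ rules, and each search takes time $2^{O(s^2)}$. ∎

The converse uses the usual simulation of alternation by clauses.

**Proposition 5** Suppose a tree automaton $A_w$ can be computed from a string $w$ in time $2^{\mathrm{poly}(|w|)}$. Then a program $L_w$ such that $D(L_w)$ is the language of $A_w$ can be computed in time polynomial in $|w|$.

*Proof.* Name the states by words of one polynomial length, whose first bit is 1 exactly for the final states. Consider the tuples $(w,g,i,\beta,p_1,\dots,p_r)$ such that bit $i$ of $\delta(g,p_1,\dots,p_r)$ in $A_w$ is $\beta$. They form a set in EXP. Since EXP equals alternating polynomial space [6], this set is accepted by an alternating machine whose configurations have polynomial length. We may assume that each non-halting configuration has two successors.

Let $\mathrm{fin}$ recognize the accepting halting configurations. Let $\mathrm{move}(y,y',y'')$ say that $y$ is universal with successors $y',y''$, or that $y$ is existential and $y'=y''$ is a successor. Let $\mathrm{start}_{g,i,\beta}(p_1,\dots,p_r,y)$ say that $y$ is the initial configuration for the tuple above. Circuits for these conditions can be built in polynomial time. Take the clauses of Section 2 together with
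$$\mathit{Acc}(y)\leftarrow\Phi_{\rm fin}(y),\qquad \mathit{Acc}(y)\leftarrow \mathit{Acc}(y'),\mathit{Acc}(y''),\Phi_{\rm move}(y,y',y''),$$
$$X_{i,\beta}(g(x_1,\dots,x_r))\leftarrow \mathit{Acc}(y),\Phi_{\mathrm{start}_{g,i,\beta}}(x_1,\dots,x_r,y),$$
$$P(x)\leftarrow X_{1,1}(x),$$
where the $x_j$ have the reader $X$.

By Proposition 1, $\mathit{Acc}$ holds exactly of the trees spelling a configuration that has a finite accepting computation tree. By induction on $t$, the atom $X_{i,\beta}(t)$ holds iff bit $i$ of $\delta(t)$ is $\beta$. ∎

**Theorem 6** There is an inference algorithm that is not informed, asks no membership queries, and conjectures only linear monadic programs over $\Gamma$, such that every run has $O(s\log s)$ counter-examples and takes time polynomial in $s$ and $m$. The cost of testing conjectures, and hence of finding counter-examples, is not included.

*Proof.* We let the conjecture carry out the halving method. Code a program of size $s$ by a binary string whose length is at least $s$ and is $O(s\log s)$. Strings that are not codes denote the empty program.

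Given numbers $b,\mu$ and a set $E$ of labelled trees, let $\mathcal V$ list, in lexicographic order, the strings of length less than $b$ whose programs agree with $E$. Define a language by voting.

- If $|t|\le\mu$, all members of $\mathcal V$ vote on $t$.
- If $|t|>\mu$, the first $\min(\mu,|\mathcal V|)$ members vote.

A tree belongs to the language iff more than half of its voters accept it.

An automaton for this language remembers the whole tree while its size is at most $\mu$, and runs the automata of the first $\min(\mu,|\mathcal V|)$ members in parallel. By Proposition 4 it has $2^{O(b\mu)}$ states and can be computed from $w=(1^b,1^\mu,E)$ in time $2^{\mathrm{poly}(|w|)}$. Let $L_w$ be the program given by Proposition 5.

**Input:** Counter-examples for an unknown program.

**Output:** A sequence of linear monadic programs.

**Procedure:**

```
E := ∅; μ := 1;
for b := 1, 2, 4, 8, ... do
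    repeat 2b times
        conjecture L_w for w = (1^b, 1^μ, E);
        wait for a counter-example t, and add it to E;
        μ := max(μ, 2|t|).
```

**(Correctness)** Let $b_0$ be the least power of two greater than the length of the code of the target. During stage $b_0$ we have $1\le|\mathcal V|<2^{b_0}$.

If all of $\mathcal V$ voted on a counter-example, at least half of $\mathcal V$ is removed. This happens at most $b_0-1$ times. Otherwise $|t|>\mu$ and $\mu<|\mathcal V|<2^{b_0}$, and $\mu$ at least doubles. This happens at most $b_0$ times. Hence stage $b_0$ is never completed, and $e<4b_0=O(s\log s)$. If every wrong conjecture eventually receives a counter-example, the last conjecture is correct.

**(Time complexity)** Throughout the run, $b\le b_0$, $\mu\le\max(1,2m)$ and $|E|<4b_0$. By Proposition 5, each conjecture is written in time polynomial in $s$ and $m$. The algorithm never computes $\mathcal V$. ∎

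## 6. Concluding remarks

We compare these results with Sakakibara's algorithm and with MIS.

(1) The parameter $n$ cannot be replaced by the program size. For no $\eta>0$ does an efficient algorithm achieve both $q\le\mathrm{poly}(s,m)\,n^{k+1-\eta}$ and $e\le\mathrm{poly}(s,m)\,n^{k-\eta}$. Likewise, no deterministic algorithm with testable conjectures runs in time $2^{o(s)}\mathrm{poly}(m)$. The programs of Theorem 3 are as short as possible up to a constant factor, since $n\le2^s$.

(2) Sakakibara counts it as an advantage over MIS that his algorithm needs no theoretical terms. Theorem 3 shows that this costs nothing in the worst-case order of $q+ne$. Neither the definitions of those terms nor an oracle for their ground atoms lowers it.

(3) Theorem 6 locates the obstacle in deduction. Its conjectures are quick to write, but they cannot be tested in polynomial time. By contrast, finite automata cannot be identified in polynomial time from counter-examples alone when the conjectures are automata [2].

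(4) An extension of Theorem 3 to bounded-error randomized algorithms would separate EXP from BPP. Indeed, the transition function in Proposition 4 is computable in exponential time. If EXP = BPP, an informed algorithm could, by amplifying and fixing its random bits, write a circuit for that function in polynomial time, with high probability and without queries.

(5) Our programs use compound terms in bodies and variables that occur only in bodies. The definition in [12, 17] permits both, although the conjectures of [17] use neither. The proofs also need a symbol of rank at least two, and Theorem 3 concerns ground queries only. We leave open the informed problem for alphabets of maximum rank one, and for queries containing variables.
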